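# Matrix Completion with Sparsity-Number at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Completion of a low-rank matrix from random entries is usually analyzed through coherence. The sparsity-number is a much weaker parameter, but the algorithms that use it choose their observations adaptively. We show that adaptivity is not needed. Let $\psi$ be the smallest support size of a nonzero vector in the row or column space of an $m\times n$ rational matrix. Let $\kappa$ be the smallest support size per dimension of a subspace of either space, and let $N=m+n$. We give a polynomial-time algorithm that recovers the matrix exactly when each entry is observed with probability
$$p\ \ge\ C\Big(\frac{\log(2N/\kappa)}{\kappa}+\frac{\log N}{\psi}\Big).$$
This holds at every rank, and the rate does not depend on coherence, condition number or bit length. The rate is $O(\log N/\kappa)$, which is minimax optimal for every $\kappa$ and contains the optimal $O(\mu rn\log n)$ sample bound for incoherent matrices. For an individual square matrix, if $d$ random entries per row determine it, then $O(d\log(2+d))$ per row suffice in polynomial time.

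## 1 Introduction

Exact matrix completion was first studied with passive, uniformly random observations. Candès and Recht [4] showed that nuclear norm minimization recovers a rank-$r$ matrix of small coherence $\mu$. Candès and Tao [5] showed that $\Omega(\mu rn\log n)$ entries of an $n\times n$ matrix are necessary in the worst case. Ding and Chen [9] came within a factor $\log(2\mu r)$ of this bound, and Hariri [14, 15] and Yan et al. [26] recently attained it. Coherence, however, does not decide whether a matrix can be recovered. Rescaling one row can make $\mu$ nearly maximal without changing which sets of entries determine the matrix.

Adaptive methods need less. Krishnamurthy and Singh [18] and Balcan and Zhang [1] assume incoherence of the column space only. Ramazanli and Póczos [23] and Ramazanli [22] replace coherence by the sparsity-number, which depends only on supports of vectors. All of these algorithms ask for entire columns.

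For passive sampling without incoherence, less is known. Pimentel-Alarcón, Boston and Nowak [21] give conditions for uniqueness of generic matrices, without an efficient algorithm. Chen et al. [6] complete any matrix, provided that sampling follows its leverage scores. Wang, Zhang and Zhang [24] propose to reweight rows and columns using estimated leverage scores. The closest work is by Kelner, Li, Liu, Sidford and Tian [17]. They complete 99% of the rows and columns of any rank-$r$ matrix from $n^{1+o(1)}r$ entries, up to factors polylogarithmic in the accuracy. For full recovery they assume a quantitative regularity of the singular subspaces.

We prove that supports alone govern efficient passive completion, and we obtain the optimal rate (Theorem 1, Corollaries 2 and 3). We also show that one random set of $O(nr\log 2r)$ entries completes 99% of the rows and columns of all rank-$r$ matrices at once, stably and in polynomial time (Corollary 4).

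The algorithm is built on the log-det heuristic of Fazel, Hindi and Boyd [11], with the regularizer $\delta I$ replaced by a learned diagonal matrix. We show that every approximate stationary point is accurate outside a few rows and columns. The diagonal plays the role of Forster's scaling [12], which Diakonikolas, Kane and Tzamos [8] used to remove bit length from sample bounds for halfspaces. Two further arguments keep the number of logarithms at one. The first is a multiscale sample compression scheme in the sense of [19], based on the log-det potential of Christiano [7]. The second lets all rounds share the same observations, in the spirit of reusable holdouts [2, 10].

The result applies when rows and columns are measured on unrelated scales and the observer cannot choose what to see. It has limits. The constants and the degree of the running time are large, and full recovery is proved only for noiseless data. For an individual matrix, a factor $\log d$ above its own threshold remains.

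## 2 Preliminaries

Throughout, $M$ is an $m\times n$ matrix of rank $r\ge1$, with column space $\mathbb U$ and row space $\mathbb V$, and $N=m+n$. Its entries are fractions whose numerators and denominators have absolute value at most $2^L$. A *line* is a row or a column. We write $M_{S:T}$ for the block with rows $S$ and columns $T$. A sample $\Omega$ of *rate* $p$ contains each position independently with probability $p$. A *completion* is a matrix that agrees with the observed entries. The *leverage* of coordinate $i$ in $\mathbb U$ is $\|\mathcal P_{\mathbb U}e_i\|^2$.

**Definition 1.** The coherence $\mu(\mathbb U)$ is $m/r$ times the largest leverage. Put $\mu=\max\{\mu(\mathbb U),\mu(\mathbb V)\}$.

**Definition 2.** The support of a subspace is the union of the supports of its vectors. Let $\psi_j(\mathbb U)$ be the smallest support size of a $j$-dimensional subspace of $\mathbb U$. Put
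$$\psi(\mathbb U)=\psi_1(\mathbb U),\qquad \kappa(\mathbb U)=\min_{1\le j\le r}\psi_j(\mathbb U)/j .$$
Let $\psi$ and $\kappa$ be the minima of these quantities over $\mathbb U$ and $\mathbb V$.

Here $\psi(\mathbb U)$ is the nonsparsity-number of [22, 23], and $m-\psi(\mathbb U)$ is the sparsity-number. The $\psi_j$ are Wei's generalized Hamming weights [25], and $\kappa(\mathbb U)$ is the strength of the associated matroid. We have
$$\psi/r\le\kappa\le\psi,\qquad \frac{\min(m,n)}{\mu r}\le\kappa\le\frac{\min(m,n)}r. \tag{1}$$
The bound with $\mu$ holds because the leverages on the support of a $j$-dimensional subspace sum to at least $j$.

Deleting $x$ coordinates lowers the dimension of $\mathbb U$ or $\mathbb V$ by at most $x/\kappa$. Sylvester's rank inequality therefore gives
$$\operatorname{rank}M_{S:T}\ \ge\ r-(|S^c|+|T^c|)/\kappa. \tag{2}$$

### 2.1 Passive and Adaptive Completion

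We quote two benchmarks, which our proofs do not use. With passive sampling, a rate of $C\mu r\log N/\min(m,n)$ suffices [14, 15]. With adaptive sampling and failure probability $\epsilon$, the bound of [22] on the number of observations is
$$(m+n-r)r+\frac{2mn}{\psi(\mathbb U)}\min\Big\{\log\frac r\epsilon,\ \frac{r+2+\log(1/\epsilon)}{\psi(\mathbb V)}\Big\}.$$

### 2.2 Standard Tools

We use the following facts.

* $\|FG^\top\|_*\le\|F\|_F\|G\|_F$, and $2\|Z\|_*$ is the minimum of $\|F\|_F^2+\|G\|_F^2$ over all factorizations $Z=FG^\top$.
* If $\operatorname{rank}Z_1\le h$, the singular values of $Z_1+Z_2$ after the first $\lfloor h\rfloor$ sum to at most $\|Z_2\|_*$.
* Submodular functions can be minimized in polynomial time. So can linear functions, to additive error $2^{-\mathrm{poly}}$, over a convex body with a separation oracle and known inner and outer balls of radii $2^{\mp\mathrm{poly}}$ [13].
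* Any $t$ real polynomials of degree at most $d$ in $v\le t$ variables have at most $(50dt/v)^v$ sign patterns in $\{-,0,+\}^t$ [20, Theorem 6.2.1].

## 3 Main Results

Fix $\lambda=2500$. We first describe a subroutine. It receives some entries of an $m\times n$ matrix $B$, a number $\theta\le\lambda^{-2}$, and a rational subspace $\mathbb V_0\subseteq\mathbb R^n$ whose leverages are at most $\theta$. The subspace represents the part of the row space that is already known.

Index the coordinates of $\mathbb R^N$ by the lines. Put $\theta_i=\alpha:=\lambda^2\theta$ for rows and $\theta_i=\beta:=\lambda\theta$ for columns. Let $\mathcal N=\mathbb R^m\oplus\mathbb V_0^\perp$. For $\Sigma\succ0$ and any basis matrix $O$ of $\mathcal N$, define
$$H(\Sigma,\mathcal N)=O(O^\top\Sigma O)^{-1}O^\top .$$

A *lift* of a completion $X$ is a matrix $Y=\binom FG\binom FG^{\top}$ with range in $\mathcal N$ such that the rows of $X-FG^\top$ lie in $\mathbb V_0$. The subroutine maintains a lift and a matrix $W=\operatorname{diag}(w_i)$. From these it computes
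$$\Sigma=W+\operatorname{diag}(FF^\top,GG^\top),\qquad H=H(\Sigma,\mathcal N),\qquad \pi_i=1-w_iH_{ii}.$$

> **LOGDET.** Start with $W=I$ and a lift of the zero-filled completion. Repeat the following moves, in a fixed order, until none changes the state.
>
> (a) If $\pi_i>2\theta_i$, multiply $w_i$ by 4.
>
> (b) If $\pi_i<\theta_i/3$ and $w_i>1$, divide $w_i$ by 4.
>
> (c) Minimize $\operatorname{tr}(HY')$ over all lifts of all completions, to additive error $\theta$. If $\operatorname{tr}(HY')\le\operatorname{tr}(HY)-\theta$, replace $Y$ by $Y'$.
>
> **Output:** a completion of which $Y$ is a lift.

The main algorithm alternates between rows and columns. The *cost* of a set of lines is its number of rows plus $\lambda$ times its number of columns. Let $c(S,T)=|S^c|+\lambda|T^c|$.

> **ERPS: Exact recovery from passive samples.**
>
> **Input:** the entries of $M$ on a sample of rate $p$, and $p$, $L$, and integers $K\le\Psi$.
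>
> **Initialize:** By random thinning, produce three independent samples $\Omega_1,\Omega_2,\Omega_3$ of rate $p/3$. Set $\widehat M=0$, $s=N$, $\theta=8\lambda/K$.
>
> **While** $s>K/100$, do steps 1–5.
>
> 1. *Screen.* Start with all lines present and scan the positions in a fixed order. A position is a *hit* if both its lines are present, it lies in $\Omega_1$, and $\widehat M$ is wrong there. Delete a row at its first hit and a column at its $\lambda$-th hit.
> 2. *Trim.* Among blocks of surviving lines, find $(S,T)$ minimizing $\operatorname{rank}\widehat M_{S:T}+2c(S,T)/K$. Let $\mathbb W$ be the row space of $\widehat M_{S:T}$.
> 3. *Scale.* From $W=I$, run moves (a) and (b) on the columns $T$, with $\mathbb V_0=\mathbb W$, $Y=0$ and all $\theta_i=\theta/2$. Put $D=W^{-1/2}$.
> 4. *Extend.* Put $\Gamma=2^{2L+2}N/\min_jD_{jj}$. Run LOGDET on $B=\Gamma M_{:T}D$ with the sample $\Omega_2$ and $\mathbb V_0=D\mathbb W$, obtaining $X$. Round each entry of $XD^{-1}/\Gamma$ to the admissible fraction at distance less than $2^{-2L-1}$, or to 0 if there is none. With zeros outside $T$, this is the new $\widehat M$.
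> 5. Transpose the problem and halve $s$.
>
> **Finish:** Trim once more, with all lines present. Delete the columns of $\widehat M_{S:T}$ that have more than $p\Psi/12$ errors in $\Omega_3$, leaving $T'$. Using $\Omega_3$, solve for each row of $M_{:T'}$ in the row space of $\widehat M_{S:T'}$. Then solve for each column of $M$ in the column space of $M_{:T'}$. Undo the transpositions.

As an example, take $M_{ij}=\sum_{k=0}^{r-1}2^{k(i+j)}$ with $m=n$ and $r\ge2$. Some leverage exceeds $3/4$, so bounds based on coherence ask for every entry. On the other hand, $\psi=n-r+1$ and $\kappa=n/r$. The theorem below recovers this matrix from $O(n(r\log r+\log n))$ random entries.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $K\le\kappa$ and $K\le\Psi\le\psi$ be positive integers, and suppose that*
$$C\Big(\frac{\log(2N/K)}K+\frac{\log N}\Psi\Big)\le p\le1 .$$
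*Then ERPS runs in time polynomial in $N$ and $L$, and returns $M$ with probability at least $1-N^{-3}$.*

The algorithm does not need the rank. It does not need estimates of $\kappa$ and $\psi$ either. At the price of a larger $C$, it can take the smallest $K$, and then the smallest $\Psi\ge K$, for which each of the two terms contributes at most $p/2$.

**Proof.** Write $\ell=\log(2N/K)$. Then $K\ell\ge\log N$, and $p\le1$ forces $K$ to be large when $C$ is large. Sections 3.1–3.3 analyze LOGDET. Section 3.4 shows that a round halves the bound on the errors, Section 3.5 justifies the reuse of the samples, and Section 3.6 treats the last step.

### 3.1 Matrices That Vanish on the Sample

Factors are padded with zero columns whenever their widths differ.

**Definition 3.** A sample $\Omega$ is *$(\Lambda,\tau)$-good* for a matrix $G_0$ with $n$ rows if
$$\|FG^\top\|_F^2\le\Lambda\big(\|F\|_F^2+\|G-G_0\|_F^2+\tau\big)$$
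whenever $FG^\top$ vanishes on $\Omega$ and all rows of $F$ and $G$ have squared norm at most 2.

**Lemma 1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following holds. Fix $G_0$ and $\tau_0\ge\varepsilon K$. A sample of rate at least $C_\varepsilon\ell/K$ is $(\varepsilon K,\tau_0)$-good for $G_0$ with probability at least $1-e^{-\tau_0\ell/\varepsilon}$.*

*Proof.* Goodness is preserved when entries are added. So we may assume that the rate is $p=C'\ell/K\le1/2$, with $C'$ large in terms of $\varepsilon$.

Fix $\tau\ge\tau_0$ and put $u=2\tau\ell/\varepsilon\ge K$. Call $Z=FG^\top$ *eligible* if $F,G$ are as in Definition 3 and $\|F\|_F^2+\|G-G_0\|_F^2\le\tau$. We show that an eligible $Z$ with $\|Z\|_F^2>\varepsilon K\tau/2$ exists with probability at most $e^{-u}$. A union bound over $\tau=2^k\tau_0$ then proves the lemma. Since $|Z_{ij}|\le2$, we may assume $\tau\le2N^2/(\varepsilon K)$.

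*Symmetrization.* Let $\Omega^+$ have rate $2p$, and obtain $\Omega$ from it by fair coins. If $\Omega$ admits such a $Z$, fix one. By Chebyshev's inequality, with conditional probability at least $1/2$,
$$\sum_{(i,j)\in\Omega^+}Z_{ij}^2\ \ge\ C'\varepsilon\ell\tau/4. \tag{3}$$
It therefore suffices to show that some eligible $Z$ satisfies (3) with probability at most $e^{-u}/2$.

Put $Q=3N^2p/K$, so that $\log Q=O(\ell+\log C')$. By the Chernoff bound, $|\Omega^+|>KQ$ has probability at most $2^{-3N^2p}\le e^{-u}/4$. Fix $\Omega^+$ with $|\Omega^+|\le KQ$.

*Compression.* For an eligible $Z$, put
$$\Sigma=I+\binom FG\binom FG^{\top},\qquad \Sigma_0=I+\binom 0{G_0}\binom 0{G_0}^{\top}.$$
For $\widehat\Sigma\succ0$, let $\mathcal D(\widehat\Sigma)=\operatorname{tr}(\widehat\Sigma^{-1}\Sigma)-\log\det(\widehat\Sigma^{-1}\Sigma)-N\ge0$. This is twice the relative entropy of the centered Gaussian law with covariance $\Sigma$ from the one with covariance $\widehat\Sigma$. The laws for $\Sigma$ and $\Sigma_0$ are those of $\binom FG\xi+\zeta$ and $\binom0{G_0}\xi+\zeta$, where $\xi,\zeta$ are independent standard Gaussian vectors. Conditioning on $\xi$ and using convexity of relative entropy gives $\mathcal D(\Sigma_0)\le\tau$.

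Start from $\widehat\Sigma=\Sigma_0$ and run stages $\gamma=1,\frac12,\frac14,\dots$, ending with the first $\gamma\le Q^{-1/2}$. There are at most $\log Q$ stages. In stage $\gamma$, look for a vector $a=e_i\pm e_{m+j}$ with $(i,j)\in\Omega^+$ such that
$$v=a^\top\Sigma a\quad\text{and}\quad\hat v=a^\top\widehat\Sigma a$$
differ by more than $\gamma$. While one exists, add $\pm\eta\,aa^\top$ to $\widehat\Sigma^{-1}$, where $\eta=\gamma/200$ and the sign is that of $\hat v-v$.

Since $v\le10$, the matrix stays positive definite. The change in $\mathcal D$ is
$$\pm\eta v-\log(1\pm\eta\hat v)\ \le\ -\eta\gamma+100\eta^2=-\gamma^2/400 .$$
(For the plus sign, first replace $\hat v$ by $v+\gamma$.) Hence the values $\gamma^2$, summed over all steps, total at most $400\tau$. If $t_\gamma$ counts all steps up to the end of stage $\gamma$, summing a geometric series gives
$$\sum_\gamma\gamma^2t_\gamma=O(\tau). \tag{4}$$

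At the end of stage $\gamma$, polarization gives $|\widehat\Sigma_{i,m+j}-Z_{ij}|\le\gamma/2$ on $\Omega^+$. So the set
$$\mathcal B_\gamma=\{(i,j)\in\Omega^+:|\widehat\Sigma_{i,m+j}|>\gamma/2\}$$
misses $\Omega$, and it contains every position of $\Omega^+$ where $|Z_{ij}|>\gamma$.

*Counting.* The set $\mathcal B_\gamma$ is determined by $\gamma$ and the multiset $\omega$ of steps taken. There are at most $4|\Omega^+|\log Q\le KQ^2$ possible steps, so
$$\sum_\omega Q^{-2|\omega|}\le(1-Q^{-2})^{-KQ^2}\le e^{2K}.$$
A fixed subset $\mathcal B$ of $\Omega^+$ misses $\Omega$ with probability $2^{-|\mathcal B|}$. Take a union bound over $(\gamma,\omega)$. Except with probability $e^{-u}/4$, every eligible $Z$ satisfies
$$|\mathcal B_\gamma|\log2\le(2t_\gamma+1)\log Q+u+2K\quad\text{for all }\gamma.$$
In that case (4) gives
$$\sum_{\Omega^+}Z_{ij}^2\le\sum_\gamma4\gamma^2|\mathcal B_\gamma|+K=O\big(\tau(\log C'+\ell/\varepsilon)\big).$$
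For large $C'$ this rules out (3). ∎

### 3.2 Deleting a Few Lines

Put $\varepsilon_0=1/(144\lambda^2)$, $\eta=\varepsilon_0/13$ and $c_0=\varepsilon_0\eta^2/28$. In this subsection and the next we assume:

**(G)** $V$ has orthonormal columns and rows of squared norm at most $\theta$, the number $g$ is at least $\theta$, and $\Omega$ is $(c_0/\theta,\,g/\theta)$-good for $V/\sqrt\theta$.

**Lemma 2.** *Let $h\ge g$. Suppose that $Z=Z_1+Z_2+A_0V^\top D_0$ vanishes on $\Omega$, where $\operatorname{rank}Z_1\le h$ and $\|Z_2\|_*\le h$. Suppose that $D_0$ is diagonal with entries in $[0,1]$, at most $h/\theta$ of which differ from 1. Then, after at most $\varepsilon_0h/\theta$ lines are deleted, $Z$ has squared Frobenius norm at most $\varepsilon_0h$.*

*Proof.* Put $\nu=\theta/\eta$. Minimize
$$\|F\|_F^2+\|G\|_F^2+\|A\|_F^2-2\nu\sum_{i=1}^N\log d_i$$
over $d\in(0,1]^N$, matrices $F,G$ of width $N$, and $A$, subject to
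$$Z':=D_1ZD_2=FG^\top+\eta^{-1/2}AV^\top D_0D_2 .$$
Here $D_1$ and $D_2$ are diagonal and hold the row and column entries of $d$. The sublevel sets are compact, so a minimizer exists. At a minimizer, put $t=\|F\|_F^2+\|G\|_F^2+\|A\|_F^2$ and $z=\|Z'\|_F^2$.

We may multiply $d_i$ and the corresponding row of $[F,A]$, or of $G$, by a common factor without violating the constraint. By optimality, that row has squared norm at most $\nu$, with equality if $d_i<1$. So the number $x$ of lines with $d_i<1$ satisfies $\theta x\le\eta t$.

Put $D'=D_0D_2$. Then
$$Z'/\nu=\big[A/\sqrt\nu,\ F/\sqrt\nu\big]\,\big[D'V/\sqrt\theta,\ G/\sqrt\nu\big]^\top,$$
and all rows of these two factors have squared norm at most 2. Goodness gives $z/\nu^2\le(c_0/\theta)(t/\nu+x+2h/\theta)$. Hence
$$z\le2c_0\eta^{-2}(t+h)=\varepsilon_0(t+h)/14. \tag{5}$$

Next we bound $t$ by exhibiting a competitor with the same $d$. We have $\operatorname{tr}(I-V^\top D'^2V)\le\eta t+h$. So at most $2(\eta t+h)$ singular values of $D'V$ are below $1/\sqrt2$. Let $\Pi$ project onto the left singular vectors that belong to the other singular values. Then
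$$Z'\Pi=\eta^{-1/2}A'V^\top D'\quad\text{for some }A'\text{ with }\|A'\|_F^2\le2\eta z.$$
The remainder $Z'(I-\Pi)$ is a matrix of rank at most $3h+2\eta t$ plus a matrix of nuclear norm at most $h$. Factoring it optimally gives
$$t\le2\eta z+2\sqrt{(3h+2\eta t)z}+2h\le(1+2\eta)z+5h+2\eta t .$$
Thus $t\le3z+10h$. With (5), this yields $z\le\varepsilon_0h$ and $t\le13h$. So $x\le\varepsilon_0h/\theta$, and $Z=Z'$ outside these $x$ lines. ∎

### 3.3 Analysis of LOGDET

**Lemma 3.** *LOGDET runs in time polynomial in its input length and $1/\theta$. Suppose that (G) holds and that $V$ spans $\mathbb V_0$. Suppose also that, outside a set $E_0$ of columns, $B$ agrees with $B_1+B_2+AV^\top$, where*
$$\operatorname{rank}B_1\le q,\qquad\|B_2\|_*\le q,\qquad q+\beta|E_0|\le g .$$
*Then the output $X$ satisfies $\|X-B\|_F^2\le g$ after at most $300g/\alpha$ rows and $300g/\beta$ columns are deleted.*

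*Proof. Running time.* With $O$ an orthonormal basis of $\mathcal N$, let
$$\Phi=\log\det(O^\top\Sigma O)-\sum_i(1-\theta_i)\log w_i .$$
By the matrix determinant lemma, moves (a) and (b) change $\Phi$ by
$$\log(1-3\pi_i/4)+\theta_i\log4\qquad\text{and}\qquad\log(1+3\pi_i)-\theta_i\log4,$$
respectively. Both changes are at most $-\theta_i/10$. Move (c) lowers $\Phi$ by at least $\theta$, because $\log\det$ is concave and $H$ is block diagonal.

Jensen's inequality gives $\log\det(O^\top WO)\ge\sum_i(OO^\top)_{ii}\log w_i$, and $(OO^\top)_{ii}\ge1-\theta$. Therefore
$$\Phi\ge\sum_i(\theta_i-\theta)\log w_i+\log\big(1+\operatorname{tr}Y/\max_iw_i\big)\ge0 .$$
So there are polynomially many moves, and $W$ and $Y$ stay bounded by $2^{\mathrm{poly}}$. The eigenvalues of $H$ on $\mathcal N$ then lie in $[2^{-\mathrm{poly}},1]$, so move (c) may be restricted to a ball of radius $2^{\mathrm{poly}}$.

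The lifts form the intersection of the positive semidefinite cone on $\mathcal N$ with a fixed rational affine space. Adding a positive multiple of $OO^\top$ to a lift gives a relative interior point. Thus the ellipsoid method performs (c), and its answer can be rounded to a fixed grid of mesh $2^{-\mathrm{poly}}$ in that affine space. Bit lengths therefore stay polynomial.

*Normalization.* Consider the final state and put $\rho=\operatorname{tr}(HY)$. Write $W^{-1/2}=\operatorname{diag}(D_1,D_2)$. Replace
$$X,\ B,\ F,\ G,\ H,\ \mathcal N\quad\text{by}\quad D_1XD_2,\ \ D_1BD_2,\ \ D_1F,\ \ D_2G,\ \ W^{1/2}HW^{1/2},\ \ W^{1/2}\mathcal N .$$
Now $\Sigma=I+\operatorname{diag}(FF^\top,GG^\top)$ and $\mathcal N=\mathbb R^m\oplus(D_2\mathbb V_0)^\perp$. Also $H=H(\Sigma,\mathcal N)=\operatorname{diag}(H_1,H_2)$ and $\pi_i=1-H_{ii}$. The value of $\rho$ is unchanged.

Write $\|X\|_{H_1,H_2}=\|H_1^{1/2}XH_2^{1/2}\|_*$. This is half the least value of the objective in (c) over the lifts of $X$. Since (c) no longer applies,
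$$\|X\|_{H_1,H_2}\le\rho/2,\qquad\|X'\|_{H_1,H_2}\ge\rho/2-\theta\quad\text{for every completion }X'. \tag{6}$$

Let $\Pi=\operatorname{diag}(I,\Pi_2)$ project onto $\mathcal N$. Then $0\preceq H\preceq\Pi$. Since $\operatorname{tr}(H\Sigma)=\dim\mathcal N$, we have $\operatorname{tr}(\Pi-H)=\rho$.

*Few lines are rescaled.* Let $J_1$ and $J_2$ be the rows and columns with $w_i>1$. Passing from $\mathbb V_0$ to $D_2\mathbb V_0$ does not lower any leverage outside $J_2$, and it preserves their total. So the new leverages $1-\Pi_{ii}$ sum to at most $\theta|J_2|$ on $J_2$. Since (b) does not apply, $\alpha|J_1|/3+\beta|J_2|/3\le\rho+\theta|J_2|$. Hence
$$|J_1|\le3\rho/\alpha,\qquad|J_2|\le4\rho/\beta. \tag{7}$$

*The error is small in terms of $\rho$.* Let $P_k$ be the spectral projector of $H_k$ for the eigenvalues that are at least $1/2$. Decompose
$$X=P_1XP_2+\big[(I-P_1)XP_2+X(\Pi_2-P_2)\big]+X(I-\Pi_2).$$
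The first term has nuclear norm at most $\rho$, by (6). The bracket has rank at most $2\operatorname{tr}(\Pi-H)=2\rho$. The rows of the last term lie in $D_2\mathbb V_0$.

Set the columns $E_0$ of $X-B$ to zero. Lemma 2 applies to the result, with $h=2\rho+g$ and with $D_0$ equal to $D_2$ zeroed on $E_0$. It gives a set $E_1$ of at most $\varepsilon_0h/\theta$ lines. Let $E=E_0\cup E_1$, and let $Z$ be $X-B$ with the lines of $E$ set to zero. Since (a) does not apply,
$$z:=\|Z\|_F^2\le\varepsilon_0h,\qquad e:=\sum_{i\in E}\pi_i\le2\beta|E_0|+2\lambda^2\varepsilon_0h. \tag{8}$$

*Bounding $\rho$.* The matrix $X'=X-Z$ is a completion that equals $B$ outside the lines of $E$. We show that it would violate (6) if $\rho$ were large.

Let $\mathcal N'$ consist of the vectors of $\mathcal N$ that vanish on $E$. Put $H'=H(\Sigma,\mathcal N')$ and $\Delta=H-H'$. Both are block diagonal. The matrices $\Sigma^{1/2}H\Sigma^{1/2}$ and $\Sigma^{1/2}H'\Sigma^{1/2}$ are nested orthogonal projectors. So $\Delta\succeq0$ and $\operatorname{tr}(\Delta\Sigma)\le|E|$. Since $\Delta_{ii}=1-\pi_i$ on $E$, this gives
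$$\operatorname{tr}(\Delta_1FF^\top)+\operatorname{tr}(\Delta_2GG^\top)+\sum_{i\notin E}\Delta_{ii}\le e. \tag{9}$$

Replacing $H_k^{1/2}$ by the stack of $H_k'^{1/2}$ and $\Delta_k^{1/2}$ preserves nonzero singular values. The triangle inequality then gives
$$\|X'\|_{H_1,H_2}\le\|X'\|_{H_1',H_2'}+\|X'\|_{\Delta_1,H_2}+\|X'\|_{H_1',\Delta_2}.$$
The matrices $H_2$, $H_2'$ and $\Delta_2$ annihilate $D_2\mathbb V_0$. So in each term we may replace $X'$ by $FG^\top-Z$.

Let $I_0$ be the coordinate projector onto the rows outside $E$. Then $FG^\top-Z=[F,I_0][G,-Z^\top]^\top$. By (9), the second term is at most $\sqrt{e(\rho+z)}$. The symmetric factorization gives the same bound for the third term.

The first term is the nuclear norm of
$$H_1'^{1/2}BH_2'^{1/2}=H_1'^{1/2}(FG^\top-Z)H_2'^{1/2}.$$
By the left side, the singular values after the first $\lfloor q\rfloor$ sum to at most $q$. Since $H'\preceq\Sigma^{-1}$, the matrices $H_1'^{1/2}F$ and $H_2'^{1/2}G$ have operator norm at most 1. By the right side, the first $\lfloor q\rfloor$ singular values therefore sum to at most $q+\sqrt{qz}$. Now (6) gives
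$$\rho/2-\theta\le2q+\sqrt{qz}+2\sqrt{e(\rho+z)}\le\tfrac52q+\tfrac34z+4e+\rho/4 .$$
By (8), $\rho/4\le9g+9\lambda^2\varepsilon_0h=9g+(2\rho+g)/16$. Thus $\rho\le73g$ and $h\le147g$.

Delete $E\cup J_1\cup J_2$. The stated counts follow from (7) and the bounds on $|E_0|$ and $|E_1|$. The normalization did not change the remaining entries, and their total squared error is at most $z\le g$. ∎

### 3.4 One Round of ERPS

The loop maintains the following invariant: *the wrong entries of $\widehat M$ are covered by a set of lines of cost at most $s$.* It holds initially, since we may take all rows. Assume it at the start of a round, and call the covering lines *bad*.

*Screen.* Every hit lies on a bad line, so there are at most $s$ hits. The deleted lines therefore cost at most $2s$.

*Trim.* The number $\operatorname{rank}\widehat M_{S:T}+|S^c|$ is the rank of the columns of $[I,\widehat M]$ indexed by $S^c\sqcup T$. So this step is a submodular minimization. Deleting the screened lines and the bad lines gives an objective value of at most $r+6s/K$.

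Let $(S_0,T_0)$ be the minimizer $(S,T)$ with the bad lines removed. By (2), $\widehat M_{S_0:T_0}=M_{S_0:T_0}$ has rank at least $r-(c(S,T)+s)/K$. Comparing the two bounds gives
$$c(S,T)\le7s,\qquad r-8s/K\le\operatorname{rank}M_{S_0:T_0}\le\operatorname{rank}\widehat M_{S:T}\le r+6s/K. \tag{10}$$

Put $b=2\lambda/K=\theta/4$. Call a matrix *strong* if, for every $x$, deleting any $x$ lines lowers its rank by at most $bx$. By minimality, $\widehat M_{S:T}$ is strong.

*Scale.* Let $V_1$ be an orthonormal basis of $\mathbb W$. By Jacobi's identity for complementary minors, the potential of this step is
$$\Phi=\log\det(V_1^\top W^{-1}V_1)+2b\sum_j\log w_j .$$
Choose a basis $J$ among the rows of $V_1$ greedily, in order of increasing $w_j$. Strongness gives
$$|\{j\in J:\log w_j>t\}|\le b\,|\{j:\log w_j>t\}|\quad\text{for all }t\ge0.$$
Integrating, $\sum_{j\in J}\log w_j\le b\sum_j\log w_j$. The squared minor of $V_1$ on $J$ is a nonzero minor of the rational projector $V_1V_1^\top$, so it is at least $2^{-\mathrm{poly}}$. The Cauchy–Binet formula now gives $\Phi\ge-\mathrm{poly}(N,L)+b\sum_j\log w_j$.

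The potential starts at 0 and each move lowers it by at least $\theta/20$. So the step takes polynomial time.

Let $V$ be an orthonormal basis of $D\mathbb W$. Let $G_1=V/\sqrt\theta$, padded with zero rows outside $T$. When $Y=0$, the $\pi_j$ are the leverages of $D\mathbb W$. Therefore
$$\|(G_1)_{j:}\|^2\le1\ \text{ for all }j,\qquad\|(G_1)_{j:}\|^2\ge1/6\ \text{ if }D_{jj}<1. \tag{11}$$

*Extend.* The rows $S_0$ of $M$ span a subspace of $\mathbb V$ of codimension at most $q=8s/K=\theta s/\lambda$. Let $E_0$ be the set of bad columns in $T$, so $|E_0|\le s/\lambda$. Outside $E_0$, the matrix $B$ is a matrix with rows in $D\mathbb W$ plus a matrix of rank at most $q$. So Lemma 3 applies with $g=2\theta s$, provided that
$$\Omega_2\text{ is }(c_0/\theta,\,s)\text{-good for }G_1. \tag{12}$$

In that case the rounding is exact outside $600s/\lambda^2$ rows, $600s/\lambda$ columns, and $T^c$. After transposition these lines cost at most $1207s/\lambda\le s/2$. This restores the invariant.

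There are $O(\ell)$ rounds. Rounding resets the bit length in each round, so the total running time is polynomial, whether or not (12) holds.

### 3.5 Reusing the Samples

It remains to prove (12), although $G_1$ depends on $\Omega_2$ through earlier rounds. For each round we construct a family of $e^{O(s\ell)}$ matrices that does not depend on the samples.

Take $\varepsilon$ to be a small absolute constant. Since $s>K/100$ and $K\ell\ge\log N$, Lemma 1 and a union bound apply. With probability at least $1-N^{-10}$, the sample $\Omega_2$ is $(\varepsilon K,s)$-good for every member of the family. Note that $c_0/\theta$ is an absolute constant times $K$. There are two cases.

**Case 1: $K\le N^{3/4}$.** Here $\ell\ge\frac14\log N$.

We first show that screening leaves few errors on every line. Condition on $\Omega_2$. Call a position *probed* if, in some round, the scan reaches it while $\widehat M$ is wrong there and both its lines are present. The loop depends on $\Omega_1$ only through the probed positions. Reveal whether a position lies in $\Omega_1$ when it is first probed. Along a fixed line, the successive outcomes are independent coins of bias $p/3$.

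A line receives at most $\lambda$ hits per round, so it has $O(\log N)$ successes in the entire loop. Its first $\lceil1/(8b)\rceil$ coins have expected number of successes at least $pK/(48\lambda)$. This is an arbitrarily large multiple of $\log N$ when $C$ is large. By the Chernoff bound, with probability at least $1-N^{-10}$, every line has fewer than $1/(8b)$ probed positions in total.

A wrong entry that survives a screening has been probed. So in every round, $\widehat M_{S:T}$ has fewer than $1/(8b)$ errors on each line.

We claim that, given $(S,T)$, at most one strong matrix has this property. Let $X$ and $X'$ be two such matrices, and suppose that $Z=X-X'$ has $x>0$ nonzero lines.

* Each line of $Z$ has fewer than $1/(4b)$ nonzero entries. A basis of columns meets every nonzero row, and a basis of rows meets every nonzero column. Hence $\operatorname{rank}Z>2bx$.
* Delete the $x$ lines, and choose a maximal nonsingular block $X_{I:J}$ in what remains. The matrix $R=X_{:J}X_{I:J}^{-1}X_{I:}$ is the same for $X$ and $X'$. By strongness, $\operatorname{rank}(X-R)=\operatorname{rank}X-|I|\le bx$, and likewise for $X'$. Hence $\operatorname{rank}Z\le2bx$.

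This contradiction proves the claim. So $M$ and $(S,T)$ determine $\mathbb W$, then $D$, and then $G_1$, once we fix a rule for choosing bases. By (10) there are at most $(N+1)^{7s}=e^{O(s\ell)}$ possible pairs $(S,T)$. The corresponding matrices $G_1$ form our family, and (12) follows.

**Case 2: $K>N^{3/4}$.** Here $r\le N/K<N^{1/4}$.

We use two consequences of Definition 3. Suppose that $\Omega$ is $(\Lambda,s)$-good for $G_0$.

* If $\|G'-G_0\|_F^2=O(s)$, then $\Omega$ is $(O(\Lambda),s)$-good for $G'$, by the triangle inequality.
* If $G_0=\Xi G'$ with $\Xi$ diagonal with entries in $[1/3,1]$, then $\Omega$ is $(9\Lambda,s)$-good for $G'$. To see this, apply the definition to $(F,\Xi G)$.

Let $v_1,\dots,v_n\in\mathbb R^r$ be the rows of a fixed basis matrix of $\mathbb V$. For $A\in\mathbb R^{r\times r}$, let $G_A$ be the matrix with rows
$$\frac{Av_j}{3\max(1,\|Av_j\|)} .$$
The entries of $G_A$ are determined to within $1/N$ by the signs of the polynomials
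$$(Av_j)_k,\qquad(Av_j)_k^2-t^2,\qquad(Av_j)_k^2-t^2\|Av_j\|^2,\qquad\|Av_j\|^2-1,$$
for $t=1/N,2/N,\dots,1$. These have $N^{O(r^2)}=e^{O(K)}$ sign patterns. Our family contains one $G_A$ for each pattern. Every $G_A$ is within Frobenius distance 1 of a member.

We now compare $G_1$ with some $G_A$. Choose rows in $S_0$ that form a row basis of $M_{S_0:T_0}$. Let $\mathbb W'\subseteq\mathbb W$ be the span of the same rows of $\widehat M_{S:T}$. By (10), its codimension in $\mathbb W$ is at most $14s/K$.

Choose $V=[V',V'']$ so that $V'$ spans $D\mathbb W'$. Then $\|V''\|_F^2/\theta\le s$. There is a matrix $A$ such that, for every $j\in T_0$, row $j$ of $V'/\sqrt\theta$ equals $x_j=D_{jj}Av_j$, up to zero padding.

All but $O(s)$ columns $j$ lie in $T_0$ and satisfy $\|V''_{j:}\|^2/\theta\le1/18$. For these columns, (11) shows that $\|x_j\|\le1$, and that $D_{jj}=1$ or $\|x_j\|\ge1/3$. In both situations, row $j$ of $G_A$ equals $\xi_jx_j$ for some $\xi_j\in[1/3,1]$. Put $\xi_j=1$ for the other columns, and let $\Xi=\operatorname{diag}(\xi_j)$. Then $\|\Xi G_1-G_A\|_F^2=O(s)$.

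By the two consequences above, $\Omega_2$ is $(O(\varepsilon K),s)$-good for $G_1$. For small $\varepsilon$, this gives (12).

### 3.6 The Last Step

After the loop we have $s\le K/100$, and $\Omega_3$ has not been used. The bounds (10) hold for the final trim, so both ranks in (10) equal $r$. Fix a rank factorization $M=PR^\top$. Rank factorizations are unique up to a change of basis. So $\widehat M_{S:T}=P'R'^\top$, where $P'=P$ on $S_0$ and $R'=R$ on $T_0$.

A column with $R'_{j:}=R_{j:}$ has at most $s\le\Psi/100$ errors. Any other column has at least $\Psi-8s\ge\Psi/2$ errors, because on $S_0$ its error is the restriction of a nonzero vector of $\mathbb U$. By the Chernoff bound, with probability at least $1-N^{-10}$,
$$T'=\{j\in T:R'_{j:}=R_{j:}\}.$$
The set on the right contains $T_0$ and does not depend on $\Omega_3$. The row space of $\widehat M_{S:T'}$ is the restriction of $\mathbb V$ to it.

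This restriction and $\mathbb U$ both have dimension $r$, and both satisfy $\psi_j\ge a_j:=\frac12\max(jK,\Psi)$. We show that, with high probability, no nonzero vector of such a space vanishes on a random set of coordinates of rate $p/3$. The argument is the usual one for sampling in matroids; compare Karger [16].

Give each coordinate an independent exponential clock of rate 1. The coordinates that ring by time $p/3$ can be coupled to lie in the random set. Consider the vectors that vanish on all coordinates that have rung. While they form a space of dimension $j$, that dimension drops at rate at least $a_j$. The time $t^*$ at which it reaches 0 therefore satisfies
$$\mathbb E\,e^{\Psi t^*/4}\le\prod_{j=1}^r\Big(1-\frac\Psi{4a_j}\Big)^{-1}\le\exp\Big(\frac{\Psi(1+\log r)}K\Big).$$
Since $r\le N/K$, Markov's inequality gives $\Pr(t^*>p/3)\le N^{-10}$.

So, with high probability, all $N$ linear systems of the last step have unique solutions. The first $m$ give $M_{:T'}$, whose column space is $\mathbb U$. The other $n$ give $M$. The failure probabilities sum to less than $N^{-3}$. This proves Theorem 1. ∎

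### 3.7 Consequences

Rates above 1 are read as 1.

**Corollary 2 (optimal rate).** *Rate $O(\log N/\kappa)$ suffices for exact recovery in polynomial time. In particular, $O(\mu r\max(m,n)\log N)$ expected observations suffice. Conversely, let $rK\le\min(m,n)$ and let $N$ be large. Any method that recovers every rank-$r$ matrix having $\kappa=K$ with probability at least $1/2$ needs rate $\Omega(\min\{1,\log N/K\})$.*

*Proof.* The upper bounds follow from Theorem 1 and (1). The lower bound is the block construction of [5]. Assume $m\ge n$. Take $r$ disjoint sets of $K$ columns, and split the rows into $r$ groups of size at least $K$. Let each row of the $a$-th group be the indicator of the $a$-th set, multiplied by an independent uniform element of $\{1,2\}$. Then $\kappa=K$.

A multiplier is unobserved with probability $(1-p)^K$. So any method succeeds with probability at most $(1-(1-p)^K/2)^m$. For $p\le\min\{1/2,\log m/(4K)\}$, this is at most $e^{-\sqrt m/2}$. ∎

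**Corollary 3 (individual matrices).** *Suppose that at rate $p_0$, with probability at least $1/2$, $M$ is the only completion of rank at most $r$. Then rate $O(p_0\log(2Np_0))$ suffices for exact recovery in polynomial time. Moreover, every rational $n\times n$ matrix with $\psi=\Omega(n)$ can be recovered in polynomial time from $O(n(r\log2r+\log n))$ expected observations.*

*Proof.* We may assume $p_0\le1/2$. If a nonzero $v\in\mathbb V$ vanishes on the observed positions of row $i$, then $M+e_iv^\top$ is a second completion of rank at most $r$. The same holds for columns.

Uniqueness thus requires the first row to have at least $j$ observations on the support of every $j$-dimensional subspace of $\mathbb V$. By Markov's inequality and symmetry, $1/\kappa\le2p_0$.

Uniqueness also requires every row to have an observation on the support of a sparsest vector of $\mathbb V$. Hence $(1-p_0)^{\psi(\mathbb V)}\le1/m$. By symmetry, $\log\min(m,n)/\psi\le2p_0$.

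Finally, $\log N\le\log\min(m,n)+\log(N/\kappa)$ and $\psi\ge\kappa$. So the rate in Theorem 1 is $O(p_0\log(2Np_0))$. The last claim follows from $\kappa\ge\psi/r$. ∎

The last corollary assumes nothing about the singular subspaces. Its error bound has the form familiar from restricted isometries [3].

**Corollary 4 (all matrices at once).** *Let $1\le K\le N$ and $C\log(2N/K)/K\le p\le1$. With probability at least $1-N^{-3}$, the following holds simultaneously for all integers $r\ge1$, all rational $\delta>0$, and all rational $B$ within nuclear norm $\delta$ of a matrix of rank at most $r$. Given $K$, $r$, $\delta$ and the observed entries, a deterministic polynomial-time algorithm returns $X$ such that*
$$\|X-B\|_F\le\delta/\sqrt r$$
*after at most $rK$ lines are deleted.*

*Proof.* Take $\theta=1/K$ and $\mathbb V_0=\{0\}$. By Lemma 1, the sample is $(c_0K,K)$-good for $G_0=0$ with the stated probability. On that event, apply Lemma 3 to $rB/\delta$ with $q=g=r$. ∎

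For $m=n$ and $K=n/(100r)$, this uses $O(nr\log2r)$ entries and covers 99% of the rows and columns. If $B$ has rank at most $r$, a sufficiently small $\delta$ followed by rounding recovers that block exactly, without further samples.
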